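# Generalized Linear Programming Value Functions Have Finite Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the representation theorem of Anh-Nguyen, Huchette, and Tjandraatmadja for the *Generalized Linear Programming Value Function* (GVF), the optimal value of a linear program viewed as a function of both its objective and its constraint bounds. Their theorem expresses the GVF as a finite maximum of dot products, each between a piecewise linear function of the objective and a convex piecewise linear function of the bounds. We observe that the GVF, read as an infinite matrix, has finite rank. One determinant then gives the representation and shows that a single dot product suffices. The only inputs from linear programming are weak duality and the existence of an optimal basis. A second, independent argument shows that the objective factor can also be taken nonnegative.

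## 1 Introduction

The *generalized value function* $h_A(\gamma,\beta)$ is the optimal value of the linear program (LP) with constraint matrix $A$, objective $\gamma$, and constraint bounds $\beta$. It describes at once all the subproblems of a two-stage model that share a constraint matrix. It is concave in $\gamma$, convex in $\beta$, and in general only piecewise bilinear in the pair. Anh-Nguyen, Huchette, and Tjandraatmadja [1, Theorem 2] showed that the two arguments can nevertheless be separated. Their *GVF Representation Theorem* states that for every $A\in\mathbb R^{m\times n}$ there are piecewise linear functions $F_1,\dots,F_P:\mathbb R^n\to\mathbb R^K$ and a convex piecewise linear function $G:\mathbb R^m\to\mathbb R^K$ such that

$$h_A(\gamma,\beta)=\max_{1\le p\le P}F_p(\gamma)^TG(\beta)\qquad\text{wherever }h_A\text{ is finite}.\tag{1}$$

This result is the foundation of their neural network architecture, the Dual-Stack Model. Its proof passes through four lemmas on improving directions, cone generators, an auxiliary LP, and the optimal bases of that LP. Two questions arise:

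- How much polyhedral structure is needed to separate $\gamma$ from $\beta$?
- Is the maximum in (1) necessary?

**Contributions.** We answer both questions, with no assumption on $A$.

1. **A short proof of the representation theorem.** We derive (1) from a rank count and a determinant (Theorem 1, proved in Appendix A).
2. **No outer maximum.** The proof gives $P=1$, with factors that are continuous on all of $\mathbb R^n$ and $\mathbb R^m$.
3. **Nonnegative coefficients.** The functions $F_p$ constructed in [1] are nonnegative, although the theorem there does not assert this. We show that this extra property is also compatible with $P=1$ (Theorem 2). The proof of (1) does not depend on this result.

## 2 Preliminaries

Fix $A\in\mathbb R^{m\times n}$. The GVF of $A$ is

$$h_A(\gamma,\beta):=\min\{\gamma\cdot x\mid Ax\le\beta,\ x\ge0\},$$

and the dual of this LP is $\max\{\beta\cdot y\mid A^Ty\le\gamma,\ y\le0\}$. Let $\mathcal B$ be the set of $\beta$ for which the primal is feasible, and $\mathcal C$ the set of $\gamma$ for which the dual is feasible. Then $h_A$ is finite exactly on $\mathcal C\times\mathcal B$.

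A *piecewise linear* function is a continuous function that is affine on each of finitely many polyhedra covering its domain. This class is closed under linear combinations and finite maxima and minima. For vector-valued functions, convexity and monotonicity are meant componentwise.

Add slack variables by setting $\bar A:=[A\ \ I]$ and $\bar\gamma:=(\gamma,0)$. A *basis* is a set $J$ of $m$ column indices for which $\bar A_J$ is invertible. Its dual vector $y_J(\gamma):=\bar A_J^{-T}\bar\gamma_J$ is linear in $\gamma$. The sets of primal feasible and dual feasible bases are

$$S(\beta):=\{J\mid \bar A_J^{-1}\beta\ge0\},\qquad T(\gamma):=\{J\mid \bar\gamma-\bar A^Ty_J(\gamma)\ge0\}.$$

We use one textbook fact, which follows from the finite termination of the simplex method [5]; see also [3, Chapters 3 and 4].

**Existence of an optimal basis.** *If $\gamma\in\mathcal C$ and $\beta\in\mathcal B$, then $S(\beta)\cap T(\gamma)\neq\emptyset$.*

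The number $y_J(\gamma)\cdot\beta=\bar\gamma_J\cdot\bar A_J^{-1}\beta$ is the value of a primal feasible point if $J\in S(\beta)$, and of a dual feasible point if $J\in T(\gamma)$. Weak duality therefore gives, on $\mathcal C\times\mathcal B$,

$$h_A(\gamma,\beta)=\min_{J\in S(\beta)}y_J(\gamma)\cdot\beta=\max_{J\in T(\gamma)}y_J(\gamma)\cdot\beta,\tag{2}$$

and every $J\in S(\beta)\cap T(\gamma)$ attains both extrema.

## 3 Related Work

### 3.1 Representations of the GVF

The only earlier proof of (1) that we know of is the original one [1, Appendix A], which adapts techniques of Blair and Jeroslow [4] for integer programs. It uses a finite set of improving directions to obtain finitely many generating objectives $c_q$. It then writes $h_A(\gamma,\beta)$ as the value of an auxiliary LP over the conic decompositions of $\gamma$, and shows that the optimal bases of that LP subdivide $\mathcal C$. The subdivision depends on $\beta$, and the maximum in (1) ranges over the subdivisions that occur.

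We keep from [1, 4] the idea of taking the components of $G$ to be value functions of finitely many fixed objectives. Our proof of Theorem 1 chooses these objectives by linear independence alone, so it needs none of the constructions above.

### 3.2 Parametric linear programming

It is classical that primal feasibility of a basis depends only on $\beta$ and dual feasibility only on $\gamma$. Ghaffari-Hadigheh et al. [7] describe a corresponding grid of invariancy regions for LPs with two scalar parameters. Walkup and Wets [13] obtain continuous piecewise linear optimal solutions from a lifting theorem for polyhedra. McMullen [9] studies how a polyhedron varies with its right-hand side, and the finite-dimensionality that we use is implicit in that theory. Refinements of normal fans appear in recent work on stochastic LPs [6] and on counting critical regions [10].

These tools suggest other routes to (1), for instance by constructing a common refinement of normal fans, triangulating it, and interpolating. Such a route has to establish that the pieces fit together. Our argument uses only that there are finitely many pieces.

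### 3.3 Skeleton and conformal decompositions

A matrix of rank $K$ is determined by $K$ rows and $K$ columns that meet in a nonsingular submatrix. This is the classical *skeleton decomposition*, which underlies cross approximation of matrices [8] and of bivariate functions [2]. The subtraction step in our proof of Theorem 2 is the one used to decompose a vector into a conformal sum, a result of Rockafellar [12]; see also Müller and Regensburger [11]. Neither device is new, and we prove what we need from each. Our contribution is their application to the GVF.

## 4 A Finite-Rank Representation for Generalized Linear Programming Value Functions

This section states the two representations. The first already contains the full statement of [1, Theorem 2].

### 4.1 A Skeleton Decomposition of the GVF

Regard $h_A$ as a matrix with one row for each $\gamma\in\mathcal C$ and one column for each $\beta\in\mathcal B$. Sorting the rows by $T(\gamma)$ and the columns by $S(\beta)$ cuts it into finitely many bilinear blocks, so its rank is finite. It can therefore be recovered from finitely many rows and columns, each of which is piecewise linear by (2).

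**Theorem 1. (GVF Representation Theorem, with one term)** *For every $A\in\mathbb R^{m\times n}$ there are an integer $K$, a piecewise linear function $F:\mathbb R^n\to\mathbb R^K$, and a convex, nonincreasing, piecewise linear function $G:\mathbb R^m\to\mathbb R^K$ such that*

$$h_A(\gamma,\beta)=F(\gamma)^TG(\beta)\qquad\forall\gamma\in\mathcal C,\ \beta\in\mathcal B.\tag{3}$$

*In particular, (1) holds with $P=1$.*

The proof is in Appendix A. Unless $h_A$ vanishes on $\mathcal C\times\mathcal B$, it produces objectives $c_1,\dots,c_K$ and bounds $b_1,\dots,b_K$ for which

$$h_A(\gamma,\beta)=\sum_{i,j=1}^K h_A(\gamma,b_j)\,(M^{-1})_{ji}\,h_A(c_i,\beta),\qquad M_{ij}:=h_A(c_i,b_j).\tag{4}$$

This $K$ is the least possible in (3), because any identity of that form with $K'$ components forces $\operatorname{rank}M\le K'$.

For example, let $A=(1,-1)^T$, so that the feasible set is $\max\{0,-\beta_2\}\le x\le\beta_1$. With $c_1=1$, $c_2=-1$, $b_1=(1,-1)$, and $b_2=(1,0)$, formula (4) becomes

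$$h_A(\gamma,\beta)=\max\{\gamma,0\}\cdot\max\{0,-\beta_2\}+\max\{-\gamma,0\}\cdot(-\beta_1).$$

### 4.2 Nonnegative Coefficients

The function $F$ obtained from (4) may have negative components, as (1) permits. For network design it is useful to have $F\ge0$, since convexity in $\beta$ is then visible term by term. This can be arranged, possibly with a larger $K$.

**Theorem 2.** *In Theorem 1, the functions can be chosen so that $F(\gamma)\ge0$ for all $\gamma\in\mathbb R^n$ and each component of $G$ agrees on $\mathcal B$ with $h_A(c,\cdot)$ for some $c\in\mathcal C$.*

The proof is in Appendix B and does not use Theorem 1. It builds $F$ explicitly from linear maps, minima, and ReLUs. Each component of $G$ is a maximum of linear forms with nonpositive coefficients, which matches the weight-sign constraint of the Dual-Stack Model [1, Section 4.2].

## 5 Conclusion

The GVF Representation Theorem follows from the finite rank of the GVF, and its outer maximum can be removed. We close with two questions that this argument leaves open.

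First, like the original theorem, our results assert existence and give no polynomial bound on $K$. Allowing $P>1$ may permit a much smaller $K$, and it would be useful to understand this trade-off.

Second, formula (4) can be evaluated with any smaller nonsingular sample matrix $M$. We do not know for which families of LPs this gives an accurate approximation of low rank.

## A Complete Proof of the Representation Theorem

A *sample matrix* is a finite matrix $\big(h_A(c_i,b_j)\big)_{i,j}$ with all $c_i\in\mathcal C$ and all $b_j\in\mathcal B$. Repetitions among the $c_i$ or the $b_j$ are allowed.

### A.1 Lemma 3

We first bound the rank of a sample matrix in terms of $A$ alone.

**Lemma 3.** *If $\bar A$ has $t$ bases, then every sample matrix has rank at most $4^tm$.*

*Proof.* Group the rows by the set $T(c_i)$ and the columns by the set $S(b_j)$. This cuts the matrix into at most $2^t\cdot2^t$ blocks. Within a block the two sets are constant, so a single basis $J$ lies in $S(b_j)\cap T(c_i)$ for all of its entries. By (2), these entries are the dot products $y_J(c_i)\cdot b_j$ of vectors in $\mathbb R^m$. Each block thus has rank at most $m$, and rank is subadditive. □

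### A.2 Theorem 1

It remains to border a largest nonsingular sample matrix by one row and one column.

*Proof of Theorem 1.* If $h_A$ vanishes on $\mathcal C\times\mathcal B$, take $K=1$, $F=0$, and $G=0$. Otherwise, by Lemma 3, there is a nonsingular sample matrix $M=\big(h_A(c_i,b_j)\big)_{i,j=1}^K$ of the largest possible order $K\ge1$. Define $U:\mathbb R^n\to\mathbb R^K$ and $G:\mathbb R^m\to\mathbb R^K$ by

$$U_j(\gamma):=\min_{J\in S(b_j)}y_J(\gamma)\cdot b_j,\qquad G_i(\beta):=\max_{J\in T(c_i)}y_J(c_i)\cdot\beta.\tag{5}$$

Each component is a minimum or maximum of a nonempty finite family of linear forms. Hence $U$ and $G$ are piecewise linear, and $G$ is convex. Moreover, $G$ is nonincreasing because $y_J(c_i)\le0$ for $J\in T(c_i)$.

Let $\gamma\in\mathcal C$ and $\beta\in\mathcal B$. By (2), we have $U_j(\gamma)=h_A(\gamma,b_j)$ and $G_i(\beta)=h_A(c_i,\beta)$. Adding a row for $\gamma$ and a column for $\beta$ to $M$ gives a sample matrix of order $K+1$, which is singular by the choice of $K$. Therefore

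$$0=\det\begin{pmatrix}M&G(\beta)\\ U(\gamma)^T&h_A(\gamma,\beta)\end{pmatrix}=\det M\cdot\Big(h_A(\gamma,\beta)-U(\gamma)^TM^{-1}G(\beta)\Big).$$

Since $\det M\ne0$, equation (3) holds with the piecewise linear function $F:=M^{-T}U$. □

## B Complete Proof of the Nonnegative Representation

The *reduced costs* of a basis $J$ are the components of $\bar\gamma-\bar A^Ty_J(\gamma)$, viewed as linear forms in $\gamma$. Let $L$ be the finite set consisting of the reduced costs of all bases and their negatives. Define the *sign pattern* of $\gamma\in\mathbb R^n$ by

$$\sigma(\gamma):=\{\ell\in L\mid\ell(\gamma)>0\}.$$

The slack basis contributes the forms $\pm\gamma_1,\dots,\pm\gamma_n$, so $\sigma(\gamma)$ is empty only for $\gamma=0$. If $\sigma(c)\subseteq\sigma(\gamma)$, then every reduced cost that is negative at $c$ is negative at $\gamma$. Hence

$$\sigma(c)\subseteq\sigma(\gamma)\quad\Longrightarrow\quad T(\gamma)\subseteq T(c).\tag{6}$$

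Also, $\gamma\in\mathcal C$ if and only if $T(\gamma)\neq\emptyset$. Indeed, any $J\in T(\gamma)$ gives a dual feasible point, and the converse is the existence of an optimal basis for $\beta=0$.

### B.1 Lemma 4

We decompose $\gamma$ by subtracting one representative of each sign pattern in turn. Using the same order for every $\gamma$ makes the coefficients continuous.

**Lemma 4.** *There are $c_1,\dots,c_K\in\mathcal C$ and a nonnegative piecewise linear function $F:\mathbb R^n\to\mathbb R^K$ such that every $\gamma\in\mathcal C$ satisfies $\gamma=\sum_iF_i(\gamma)c_i$, with $T(\gamma)\subseteq T(c_i)$ whenever $F_i(\gamma)>0$.*

*Proof.* Choose $c_1,\dots,c_K\in\mathcal C\setminus\{0\}$, one for each sign pattern that occurs in $\mathcal C\setminus\{0\}$. For $\gamma\in\mathbb R^n$, set $r_0:=\gamma$ and, for $i=1,\dots,K$,

$$F_i(\gamma):=\max\Big\{0,\ \min_{\ell\in\sigma(c_i)}\frac{\ell(r_{i-1})}{\ell(c_i)}\Big\},\qquad r_i:=r_{i-1}-F_i(\gamma)c_i.$$

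The denominators are positive constants, so by induction $F_i$ and $r_i$ are piecewise linear in $\gamma$. Note that $F_i(\gamma)>0$ if and only if $\sigma(c_i)\subseteq\sigma(r_{i-1})$.

**Claim:** *$\sigma(c_i)\not\subseteq\sigma(r_i)$ and $\sigma(r_i)\subseteq\sigma(r_{i-1})$.* If $F_i(\gamma)=0$, then $r_i=r_{i-1}$ and both assertions hold. Otherwise $\ell(r_i)\ge0$ for all $\ell\in\sigma(c_i)$, with equality for a minimizing $\ell$, which gives the first assertion. For the second, let $\ell\in\sigma(r_i)$. The form $-\ell$ is negative at $r_i$, so it is not in $\sigma(c_i)$. Thus $\ell(c_i)\ge0$, and $\ell(r_{i-1})\ge\ell(r_i)>0$. This proves the claim.

Now let $\gamma\in\mathcal C$. The claim gives $\sigma(r_K)\subseteq\sigma(\gamma)$, so $r_K\in\mathcal C$ by (6). For each $i$ it also gives $\sigma(r_K)\subseteq\sigma(r_i)$, and hence $\sigma(r_K)\ne\sigma(c_i)$. By the choice of the $c_i$, this forces $r_K=0$, that is, $\gamma=\sum_iF_i(\gamma)c_i$. Finally, if $F_i(\gamma)>0$, then $\sigma(c_i)\subseteq\sigma(r_{i-1})\subseteq\sigma(\gamma)$, and (6) gives $T(\gamma)\subseteq T(c_i)$. □

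### B.2 Theorem 2

*Proof of Theorem 2.* Take $c_1,\dots,c_K$ and $F$ from Lemma 4, and define $G$ from these $c_i$ as in (5). Then $G$ is convex, nonincreasing, and piecewise linear, and $G_i=h_A(c_i,\cdot)$ on $\mathcal B$ by (2).

Given $\gamma\in\mathcal C$ and $\beta\in\mathcal B$, choose $J\in S(\beta)\cap T(\gamma)$. Whenever $F_i(\gamma)>0$, Lemma 4 gives $J\in S(\beta)\cap T(c_i)$, so $G_i(\beta)=y_J(c_i)\cdot\beta$. By linearity of $y_J$,

$$h_A(\gamma,\beta)=y_J(\gamma)\cdot\beta=\sum_{i=1}^KF_i(\gamma)\,y_J(c_i)\cdot\beta=F(\gamma)^TG(\beta).\qquad\square$$
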